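# Short Proofs of the CoMP Misalignment Bound and of Counterfactual Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Representations that are independent of a condition variable are used to merge datasets and to predict counterfactuals. Foster et al. (2022) support their Contrastive Mixture of Posteriors (CoMP) method with two main theorems: its penalty is an asymptotically tight upper bound on a weighted sum of KL divergences, and counterfactuals are identifiable in a linear non-Gaussian model. We give simpler, self-contained proofs of both. The bound follows from one application of Jensen's inequality, and we determine exactly when it becomes tight. Identifiability follows from one telescoping product of characteristic functions, which replaces the appeal to Comon's theorem on independent component analysis.

## 1 Introduction

Biological samples are collected under different conditions, and each sample is usually seen under only one of them. A conditional variational autoencoder (CVAE) can relate the conditions if its latent variable has the same distribution in all of them. Two questions then arise. Can this alignment be controlled from a minibatch? Does an aligned model predict correctly what a sample would have looked like under another condition?

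Foster et al. (2022) answer these questions in their Theorems 1 and 2. Their first proof treats the numerator and denominator of the penalty separately. The numerator requires a symmetrisation and a KL divergence on an enlarged sample space, and tightness is left to unspecified technical assumptions. Their second proof quotes the identifiability theorem of independent component analysis (ICA) from Comon (1994), which rests on the Darmois–Skitovich theorem.

We remove these ingredients. For the first theorem, we keep the ratio intact. Averaged over the latent samples, it is already a KL divergence between two random densities, and convexity gives both the bound and the limit. For the second, we measure the distance of each source from the Gaussian through its characteristic function. The triangle inequality then shows that mixing sources strictly lowers the total distance, so a symmetry of the sources cannot mix them.

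Beyond basic integration, we use only the strong law of large numbers and two standard facts about characteristic functions: they determine the law, and they equal $1-t^2/2+o(t^2)$ near $0$ for a centred variable of unit variance.

## 2 Background

### 2.1 Conditional VAEs and the KL divergence

Data are pairs $(\mathbf x,c)\sim p$, where $c$ lies in a finite set $\mathcal C$ and $0<p(c)<1$. An encoder assigns to each pair a probability density $q(\mathbf z|\mathbf x,c)$, which may have zeros. We abbreviate the marginals inside and outside condition $c$ as

$$
f_c(\mathbf z)=q(\mathbf z|c)=\mathbb E_{p(\mathbf x|c)}\,q(\mathbf z|\mathbf x,c),
\qquad
g_c(\mathbf z)=q(\mathbf z|\neg c)=\frac{\sum_{c'\ne c}p(c')f_{c'}(\mathbf z)}{1-p(c)} .
$$

For probability densities $f,g$ we have $\mathrm{KL}[f\|g]=\int\psi(f,g)\,d\mathbf z$, where

$$
\psi(a,b)=a\log\frac ab-a+b=\sup_{\lambda\in\mathbb R}\left\{\lambda a-(e^\lambda-1)b\right\},\qquad a,b\ge0 .
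$$

The boundary values are $\psi(0,b)=b$, and $\psi(a,0)=\infty$ for $a>0$. Thus $\psi$ is nonnegative, is a supremum of linear functions, and is continuous where $b>0$.

### 2.2 Counterfactual inference

A *linear model* consists of a latent vector $\mathbf z$ independent of $c$ and decoders $\mathbf x=A_c\mathbf z$, where each $A_c$ has full column rank. Foster et al. work with invertible matrices, which is a special case. Writing $A^+=(A^\top A)^{-1}A^\top$, the counterfactual under $c'$ of a point $\mathbf x$ observed under $c$ is $A_{c'}A_c^+\mathbf x$.

Unpaired data reveal only the law of $\mathbf x$ given each $c$. Counterfactuals are *identifiable* if every linear model with the correct conditional laws gives the correct counterfactuals.

## 3 The CoMP misalignment penalty

Let $(\mathbf x_i,c_i,\mathbf z_i)$, $i\ge1$, be independent draws from $p(\mathbf x,c)q(\mathbf z|\mathbf x,c)$, and take the first $B\ge2$ as the batch. Put $q_i=q(\cdot|\mathbf x_i,c_i)$. Let $I_c=\{i\le B:c_i=c\}$, and let $I_{\neg c}$ be its complement in the batch. The batch mixtures and the penalty are

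$$
F_c=\frac1{|I_c|}\sum_{i\in I_c}q_i,\qquad
G_c=\frac1{|I_{\neg c}|}\sum_{j\in I_{\neg c}}q_j,\qquad
\mathcal P_B=\frac1B\sum_{i=1}^B\log\frac{F_{c_i}(\mathbf z_i)}{G_{c_i}(\mathbf z_i)} .
$$

Conditions absent from the batch contribute nothing. If the whole batch has condition $c$, the original definition leaves $G_c$ undefined. In that event we take $G_c$ to be the posterior of one extra independent draw from $p$ conditioned on having a label other than $c$.

Let $U_c$ and $V_c$ be the posteriors of two independent data points, drawn inside and outside condition $c$ respectively, and set

$$
M_c=\mathbb E\,\mathrm{KL}[U_c\|V_c].
$$

**Theorem 1.** *Let $K=\sum_c p(c)\,\mathrm{KL}[q(\mathbf z|c)\|q(\mathbf z|\neg c)]$.*

1. *For every $B$, $\mathbb E\mathcal P_B\ge K$.*
2. *If every $M_c$ is finite, then $\mathbb E\mathcal P_B\to K$ as $B\to\infty$.*
3. *Otherwise, $\mathbb E\mathcal P_B=\infty$ for every $B$.*

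Appendix A contains the proof. Part 3 shows that part 2 loses no generality: when $K<\infty$, any assumptions that imply tightness must imply $M_c<\infty$ for all $c$. When $K=\infty$, part 1 is already an equality.

## 4 Theory

### 4.1 Counterfactual identifiability

We use the assumption of Foster et al., writing $W$ for their mixing matrix and again relaxing invertibility to full column rank. A *signed permutation* is a permutation matrix times a diagonal matrix with entries $\pm1$.

**Assumption S.** *We have $\mathbf z=W\mathbf s$, where $W$ has full column rank and the components of $\mathbf s$ are independent, non-Gaussian and of unit variance. The only signed permutation $Q$ with $Q\mathbf s\overset d=\mathbf s$ is the identity.*

**Theorem 2.** *If the data come from a linear model satisfying Assumption S, then counterfactuals are identifiable from unpaired data.*

Appendix B contains the proof. Only the true model has to satisfy Assumption S. A competing linear model may have any latent distribution.

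### 4.2 Evaluating the assumptions

**Tightness.** For a Gaussian encoder $N(\boldsymbol\mu(\mathbf x,c),\sigma^2I)$, we have $M_c=\mathbb E\|\boldsymbol\mu-\boldsymbol\mu'\|^2/(2\sigma^2)$, where $\boldsymbol\mu,\boldsymbol\mu'$ are the means of $U_c,V_c$. Square-integrable encoder means therefore suffice. If instead the mean is standard Cauchy in every condition, then $K=0$ while $\mathbb E\mathcal P_B=\infty$.

**Single-condition batches.** Assigning these batches a penalty of zero would make the bound false. With two conditions and an encoder that ignores $\mathbf x$, the expected penalty would be $\sum_c(p(c)-p(c)^B)\,\mathrm{KL}[f_c\|g_c]$.

**Rank.** The rank condition, implicit in the matrix inverses of Foster et al., cannot be dropped. Let $s_k=\Gamma_k/\sqrt k$ for $k=1,2,3$, with independent $\Gamma_k\sim\mathrm{Gamma}(k,1)$. The means are positive and distinct, so no nontrivial signed permutation preserves the law of $\mathbf s$. But $z=\Gamma_1+\Gamma_2-\Gamma_3$ is symmetric, so the decoders $(A_0,A_1)=(1,1)$ and $(1,-1)$ fit the same data.

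## 5 Discussion & Related Work

**Mixture bounds.** For fixed mixture sizes, the inequality in Theorem 1 appears in Molchanov et al. (2019), together with asymptotic exactness. Sobolev and Vetrov (2019) generalise it. Like Foster et al. (2022), who adapt an argument of Foster et al. (2020), they combine one bound for the numerator with another for the denominator. Molchanov et al. also rewrite their objective as an expectation under the finite mixture, which is the closest precedent for identity (1) below.

Joint convexity of the KL divergence is classical (Cover and Thomas, 2006), and our truncation is a standard uniform integrability device. The simplification is that joint convexity replaces both separate bounds and also controls the limit.

**Identifiability.** The link between ambiguous counterfactuals and symmetries is discussed by Foster et al. It is developed for linear domain maps by Gulrajani and Hashimoto (2022), and for counterfactual maps by Braun et al. (2026). The substance of Theorem 2 is that every linear symmetry of $\mathbf s$ is a signed permutation. The closest existing routes to this fact compare as follows.

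| Route | What it needs |
|---|---|
| Darmois–Skitovich (Comon, 1994; see Forré, 2026, for a self-contained treatment) | Local logarithms of characteristic functions, finite differences and Marcinkiewicz's theorem |
| Diagonal Hessians (Theis, 2004) | Second derivatives of a logarithm, and so either a smooth density or a treatment of the zeros of the characteristic function |
| Wasserstein contrast (Jha et al., 2026; Laplante et al., 2026) | Optimal couplings and the equality case of a transport inequality (Johnson and Samworth, 2005) |
| Appendix B | The triangle inequality at a maximum of a continuous function |

Summing a strictly subadditive measure of non-Gaussianity over the rows of an orthogonal matrix is the usual contrast argument in ICA, used for instance in Corollary 2 of Jha et al. Our measure is the Fourier distance of Gabetta et al. (1995), whose subadditivity is familiar from central limit theory (Goudon et al., 2002). What we add is the observation that, for this distance, strictness needs no separate argument. The supremum is attained away from the origin, where the Gaussian factors in the telescoping sum are below one.

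**Consistency.** We do not reprove the further result of Foster et al. on prior misspecification, their Theorem 3. It fails if its threshold on $\mathrm{KL}[r\|N(0,I)]$ is read as positive and independent of the true latent law $r$. Take $r=N(\varepsilon,1)$ and the decoder $N(z+\theta,1)$ in every condition, with true value $\theta=0$. The population CoMP objective is maximised at $\theta=\varepsilon$ with the exact posterior, where the penalty vanishes. The likelihood under $r$ is maximised only at $\theta=0$, although $\mathrm{KL}[r\|N(0,1)]=\varepsilon^2/2$ is arbitrarily small.

**Conclusion.** The CoMP bound is an instance of the convexity of the KL divergence. Counterfactual identifiability holds because mixing independent sources brings them strictly closer to the Gaussian, and a suitable distance makes this visible in one inequality.

## A The misalignment bound

**Theorem 1 (restated).** *(1) $\mathbb E\mathcal P_B\ge K$. (2) If every $M_c$ is finite, then $\mathbb E\mathcal P_B\to K$. (3) Otherwise, $\mathbb E\mathcal P_B=\infty$ for every $B$.*

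*Proof of part 1.* Put $w_c=|I_c|/B$. Given the data, $\mathbf z_i$ has density $q_i$, and $\frac1B\sum_{i\in I_c}q_i=w_cF_c$. Integrating out the $\mathbf z_i$ therefore gives

$$
\mathbb E\mathcal P_B
=\sum_c\mathbb E\Big[w_c\int F_c\log\frac{F_c}{G_c}\Big]
=\sum_c\mathbb E\Big[w_c\int\psi(F_c,G_c)\Big]. \tag{1}
$$

The negative parts of all summands of $\mathcal P_B$ are integrable by the same computation, since $F_c\log^+(G_c/F_c)\le G_c$.

Given a nonempty $I_c$, the pair $(F_c(\mathbf z),G_c(\mathbf z))$ has mean $(f_c(\mathbf z),g_c(\mathbf z))$. As $\psi$ is a supremum of linear functions,

$$
\mathbb E[\psi(F_c,G_c)\mid I_c]\ge\psi(f_c,g_c).
$$

Insert this in (1), using Tonelli's theorem and $\mathbb Ew_c=p(c)$. ∎

*Proof of part 2.* Fix $c$ and $t>0$, and split $\psi=\min\{\psi,tg_c\}+(\psi-tg_c)_+$. For each $\mathbf z$ the second piece is convex. Moreover, $(F_c,G_c)$ is the average of all pairs formed from a component of $F_c$ and a component of $G_c$. Given $I_c$, each such pair has the law of $(U_c,V_c)$. Since $w_c\le1$,

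$$
\mathbb E\Big[w_c\!\int\!\psi(F_c,G_c)\Big]
\le\mathbb E\Big[w_c\!\int\!\min\{\psi(F_c,G_c),tg_c\}\Big]
+\mathbb E\!\int\!\big(\psi(U_c,V_c)-tg_c\big)_+ . \tag{2}
$$

Both integrals on the right may be restricted to $\{g_c>0\}$. This is clear for the first. For the second, $g_c(\mathbf z)=0$ forces $V_c(\mathbf z)=0$ almost surely, so $\psi(U_c,V_c)$ is $0$ or $\infty$ there. The value $\infty$ occurs only on a null set because $M_c<\infty$.

For almost every $\mathbf z$, the strong law gives $(w_c,F_c(\mathbf z),G_c(\mathbf z))\to(p(c),f_c(\mathbf z),g_c(\mathbf z))$ almost surely as $B\to\infty$. By dominated convergence with bound $tg_c$, the first term on the right of (2) tends to a limit that is at most $p(c)\,\mathrm{KL}[f_c\|g_c]$.

The second term does not depend on $B$. It tends to $0$ as $t\to\infty$, by dominated convergence with bound $\psi(U_c,V_c)$. Summing over $c$ gives $\limsup_B\mathbb E\mathcal P_B\le K$, and part 1 gives the matching lower bound. ∎

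*Proof of part 3.* Suppose $M_c=\infty$. The event $I_c=\{1,\dots,B-1\}$ has positive probability. On it, $F_c\ge q_1/B$ and $G_c=q_B$, so

$$
\log\frac{F_c(\mathbf z_1)}{G_c(\mathbf z_1)}\ge\log\frac{q_1(\mathbf z_1)}{q_B(\mathbf z_1)}-\log B .
$$

The right side has conditional mean $M_c-\log B=\infty$. All summands of $\mathcal P_B$ have integrable negative part, so $\mathbb E\mathcal P_B=\infty$. ∎

## B Counterfactual identifiability

**Lemma 3.** *Let $\mathbf s$ have independent non-Gaussian components of unit variance. Every matrix $Q$ with $Q\mathbf s\overset d=\mathbf s$ is a signed permutation.*

*Proof.* Comparing covariances shows that $Q$ is orthogonal. Comparing means shows that $Q$ fixes $\mathbb E\mathbf s$, so we may assume $\mathbf s$ is centred. Let $\varphi_j$ be the characteristic function of $s_j$, let $\gamma(t)=e^{-t^2/2}$, and set

$$
\delta_j=\sup_{t\ne0}\frac{|\varphi_j(t)-\gamma(t)|}{t^2}.
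$$

We have $\delta_j>0$ because $s_j$ is not Gaussian. The quotient is continuous and tends to $0$ both as $t\to0$ and as $|t|\to\infty$. Hence the supremum is finite and is attained at some $t_j\ne0$.

Fix a row $i$ and put $u_j=Q_{ij}t_i$. Since $s_i\overset d=\sum_jQ_{ij}s_j$ and $\sum_jQ_{ij}^2=1$,

$$
\varphi_i(t_i)-\gamma(t_i)
=\prod_j\varphi_j(u_j)-\prod_j\gamma(u_j)
=\sum_j\big(\varphi_j(u_j)-\gamma(u_j)\big)\prod_{k<j}\gamma(u_k)\prod_{k>j}\varphi_k(u_k).
$$

Take absolute values, use $|\varphi_k|\le1$, and divide by $t_i^2$:

$$
\delta_i\;\le\;\sum_jQ_{ij}^2\,\delta_j\prod_{k<j}\gamma(u_k)\;\le\;\sum_jQ_{ij}^2\,\delta_j . \tag{3}
$$

If row $i$ has two nonzero entries, in columns $k<j$, then $\gamma(u_k)<1$ and the last inequality is strict. But the columns of $Q$ are unit vectors, so summing (3) over $i$ gives $\sum_j\delta_j$ at both ends. Every row therefore has a single nonzero entry, and an orthogonal matrix of this form is a signed permutation. ∎

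**Theorem 2 (restated).** *If the data come from a linear model satisfying Assumption S, then counterfactuals are identifiable from unpaired data.*

*Proof.* Put $D_c=A_cW$, so that the true counterfactual sends $D_c\mathbf s$ to $D_{c'}\mathbf s$. Let $(\tilde{\mathbf z},\tilde A_c)$ be any linear model with the same conditional laws, and let $T=\tilde A_{c'}\tilde A_c^+$ be its counterfactual map. Then

$$
TD_c\mathbf s\overset d=T\tilde A_c\tilde{\mathbf z}=\tilde A_{c'}\tilde{\mathbf z}\overset d=D_{c'}\mathbf s . \tag{4}
$$

Hence $Q=D_{c'}^+TD_c$ satisfies $Q\mathbf s\overset d=\mathbf s$. Lemma 3 and Assumption S give $Q=I$.

By (4), $TD_c\mathbf s$ lies almost surely in the range of $D_{c'}$, on which $D_{c'}D_{c'}^+$ is the identity. Thus $TD_c\mathbf s=D_{c'}Q\mathbf s=D_{c'}\mathbf s$ almost surely. Since $\operatorname{Cov}(\mathbf s)=I$, this gives $TD_c=D_{c'}$, so $T$ produces the true counterfactuals. ∎
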